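# The Effect of Additional Replications on False Selection under Dependent Sampling

Claude

*Autonomous unpublished manuscript*

We ask what additional replications can do to the probability of false selection when designs with light-tailed, possibly non-Gaussian outputs are compared by sample means under common random numbers. The large deviations rate of a pairwise comparison is known to be nondecreasing in the smaller of the two sample sizes. We show that this is the only restriction on either side of equal allocation, taken separately. Every continuous nonnegative function that obeys it is a locally uniform limit of rate functions, even if all outputs are nondecreasing functions of one random number. As a consequence, a search range proposed for computing the optimal allocation among $k$ designs can lose a factor of $k$ in the rate, and no more. For two designs and a finite budget, we determine the closed cone generated by the false-selection probabilities as the smaller sample size varies. The worst-case effect of extending the smaller sample to match the larger one turns out to be given exactly by the Manickam–Miklós–Singhi problem on nonnegative subset sums. Finally, we find all changes of two sample sizes that are safe for every output distribution. A safe change never lowers the rate and multiplies the error probability by less than the new budget. Any other change can multiply it by an arbitrarily large factor.

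---

## 1. Introduction

Procedures for selecting the best of several simulated designs usually distribute replications unevenly and then pick the largest sample mean. The optimal computing budget allocation approach (Chen et al. 2000) chooses the sample sizes to make a false selection unlikely. Glynn and Juneja (2004) treat this problem for independent non-Gaussian outputs through the exponential decay rate of the error probability. In that setting the rate of each pairwise comparison is concave and increasing in the two sample sizes. At finite budgets, extra replications can be harmful even for independent Gaussian outputs when the confidence level is low (Peng et al. 2015; see also Shi, Peng, and Tuffin 2024).

Common random numbers make the outputs of different designs dependent. They are particularly effective when the outputs are monotone functions of the shared inputs (Glasserman and Yao 1992). Allocation under such dependence goes back to Fishman (1968), and Fu et al. (2007) study it for Gaussian selection problems. Xiong, Juneja, and Fu (henceforth XJF) extend the rate analysis to general dependent outputs. They prove that the rate is nondecreasing in the smaller sample size, and they observe that it can decrease in the larger one. They suggest that in typical cases the best rate is reached either at equal sample sizes or as the larger sample becomes infinite, and their algorithm restricts its search accordingly. They support this with a sufficient condition and numerical examples.

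This raises the question of what else can happen. Is the monotonicity found by XJF one of several laws that the error probability obeys, or is it the only one? And what remains of it at a finite budget? Our contributions, all under the light-tail assumptions of XJF, are as follows:

- We characterize the limits of rate functions on one side of equal allocation (Theorem 1). Monotonicity in the smaller sample size is the only restriction, even for outputs that are nondecreasing in a single random number. The two sides cannot be prescribed independently (Proposition 2).

- We show that the search range of XJF loses a factor of exactly $k$ in the worst case, and at most 2 if the inferior designs have symmetric outputs. We give a replacement range that loses at most $1+\epsilon$ (Theorem 2).

- For two designs and a fixed larger sample size, we determine the finite-budget error probabilities up to closure and a common scale factor (Theorem 3). The sharp finite-budget form of the XJF monotonicity is equivalent to the problem of Manickam and Miklós (1988) and Manickam and Singhi (1988).

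- For two designs, we determine the changes of sample sizes that are safe for all distributions. The finite-budget and asymptotic notions of safety coincide (Theorem 4).

These are worst-case results, and the extremal distributions involve rare outcomes. Example 2 shows that the suggestion of XJF also fails for an ordinary Laplace model. The averaging arguments behind our upper bounds are standard in the study of subset sums, and Alon, Huang, and Sudakov (2012) connected that subject with inequalities for independent random variables. The main new ingredients are the constructions showing that nothing more holds under dependent sampling. Theorem 1 is similar in spirit to the prescription of regression risk curves by Chen et al. (2021).

Section 2 sets up the problem. Section 3 treats rate functions and the allocation problem, Section 4 treats finite budgets, and Section 5 concludes. Two proofs and the details of one example are in the Appendix.

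## 2. Problem Formulation & Preliminaries

Replication $j$ produces a vector $(J_{1j},\ldots,J_{kj})$. These vectors are independent copies of $(J_1,\ldots,J_k)$, whose coordinates may be dependent. The means satisfy $\mu_1>\mu_i$ for $i\in\Omega=\{2,\ldots,k\}$. A design that receives $m$ replications uses the first $m$, with sample mean $\bar J_i(m)$. Put

$$P_i(a,b)=P\big(\bar J_1(a)\le \bar J_i(b)\big).$$

With sample sizes $n_1,\ldots,n_k$, the probability of false selection $P(FS)$ lies between the maximum and the sum of the $P_i(n_1,n_i)$. We drop the subscript $i$ when only one pair is involved.

### 2.1 Notation

Let $\Lambda_i(u,v)=\log E e^{uJ_1+vJ_i}$. For real $a,b>0$ define

$$K_i(\lambda;a,b)=\begin{cases} a\Lambda_i(-\frac{\lambda}{a},\frac{\lambda}{b})+(b-a)\Lambda_i(0,\frac{\lambda}{b}), & a\le b,\\[2pt] b\Lambda_i(-\frac{\lambda}{a},\frac{\lambda}{b})+(a-b)\Lambda_i(-\frac{\lambda}{a},0), & a\ge b.\end{cases}\tag{1}$$

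The following collects Assumptions 1 and 2 of XJF.

**Assumption 1.** *For each $i\in\Omega$:*

*(i) $\Lambda_i$ is finite near the origin, and $J_1-J_i$ is non-degenerate;*

*(ii) there are $\gamma_i,\beta_i>0$, with $(-\gamma_i,0)$ and $(0,\beta_i)$ interior to the domain of $\Lambda_i$, such that $\partial_u\Lambda_i(-\gamma_i,0)=\mu_i$ and $\partial_v\Lambda_i(0,\beta_i)=\mu_1$;*

*(iii) for all $a,b>0$, zero is interior to the range of $K_i'(\cdot\,;a,b)$.*

**Definition 1.** *A* model *is a joint distribution with $\mu_1>\mu_i$ for $i\in\Omega$ that satisfies Assumption 1. A distribution is* monotone *if all the $J_i$ can be written as nondecreasing functions of one uniform random variable.*

In a model, (iii) with $a=b$ gives $P(J_i>J_1)>0$, so every $P_i(a,b)$ is positive.

### 2.2 Basic Properties

**Lemma 1** (XJF, Theorem 1 and Lemmas 2–4). *In a model, if $a_n/n\to a>0$ and $b_n/n\to b>0$, then*

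$$-\frac1n\log P_i(a_n,b_n)\to R_i(a,b)=\sup_{\lambda\ge0}\{-K_i(\lambda;a,b)\}.$$

*The function $R_i(a,b)$ is homogeneous of degree one. It is nondecreasing in $a$ for $a\le b$, and in $b$ for $b\le a$. The function $R_i(x)=R_i(1,x)$ is continuous, with $R_i(0+)=0$ and*

$$R_i(\infty)=\sup_{\lambda\ge0}\{-\lambda\mu_i-\Lambda_i(-\lambda,0)\}.$$

Since $R_i(x)/x=R_i(1/x,1)$, the monotonicity can be restated as

$$R_i(x)\text{ is nondecreasing on }(0,1],\qquad R_i(x)/x\text{ is nonincreasing on }[1,\infty).\tag{2}$$

It also gives

$$R_i(a,b)\le\max(a,b)\,R_i(1).\tag{3}$$

For $k=2$, the *reflection* $(J_1,J_2)\mapsto(-J_2,-J_1)$ preserves models and monotone distributions. It interchanges the two arguments of both $P$ and $R$.

**Lemma 2.** *(a) A distribution with bounded support is a model if, for each $i\in\Omega$,*

$$\operatorname{ess\,inf}J_1<\mu_i<\mu_1<\operatorname{ess\,sup}J_i\quad\text{and}\quad P(J_i>J_1)>0.$$

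*(b) For $k=2$, every finitely supported monotone distribution with $\mu_1>\mu_2$ is a limit in total variation of finitely supported monotone models.*

**Proof:** (a) Condition (i) is clear. Condition (ii) holds because the exponentially tilted means of a bounded variable fill the interior of its range. For (iii), choose $c$ and $\epsilon>0$ such that $q=P(J_1\le c,\ J_i\ge c+\epsilon)>0$. Then $K_i(\lambda;a,b)\ge\lambda\epsilon+\max(a,b)\log q$ for $\lambda\ge0$. Hence $K_i'$ takes a positive value, while $K_i'(0)=\mu_i-\mu_1<0$.

(b) Let $B$ exceed the absolute values of all outputs. Move a small mass to each of $(-B,-B)$ and $(B,2B)$, and apply (a). □

## 3. Attainable Rate Functions

### 3.1 Characterization on One Side of Equal Allocation

Our first main result is a converse to (2).

**Theorem 1.** *Let $h_i:[1,\infty)\to[0,\infty)$, $i\in\Omega$, be continuous. The following are equivalent:*

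*(i) Each $h_i(x)/x$ is nonincreasing.*

*(ii) There is a sequence of models along which each $R_i\to h_i$, uniformly on compact subsets of $[1,\infty)$.*

*When (i) holds, the models can be chosen monotone and finitely supported, with $J_1$ two-valued, and such that $R_i(\infty)\to0$ and $R_i(x)\to0$ for every $x<1$.*

For $k=2$, reflection gives the corresponding statement on the other side. Every continuous, nonnegative, nondecreasing function on $(0,1]$ is a locally uniform limit of rate functions there.

The proof places the outcomes of design $i$ on widely separated scales. The objective $-K_i$ then resembles a staircase in $\log\lambda$ with prescribed heights. Rare joint failures cut off the staircase at a step determined by the ratio of the sample sizes.

**Lemma 3.** *Let $s_1>\cdots>s_m\ge1$, and let $0<\alpha_{i1}<\cdots<\alpha_{im}$ for $i\in\Omega$. There are finitely supported monotone models, indexed by large $N$ and with $J_1$ two-valued, such that as $N\to\infty$,*

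$$R_i(s_j)/s_j\to\alpha_{ij}\quad(1\le j\le m),\qquad R_i(x)\to0\quad(x<1\text{ or }x=\infty).$$

**Proof:** Fix $i$ and suppress it in $\alpha_{ij}$. Set $\alpha_0=0$ and

$$q_l=e^{-\alpha_{l-1}}-e^{-\alpha_l}\ \ (l\le m),\qquad q_{m+1}=e^{-\alpha_m},$$

so that $\sum_{l>j}q_l=e^{-\alpha_j}$. Put $\eta_l=N^{1-3l}$, $\pi_l=\exp(-N^{3l-2})$, and $\Pi=\sum_{l\le m}\pi_l$. Give $(J_1,J_i)$ the distribution

| Value | Probability | Index |
|---|---|---|
| $(-1,-s_l)$ | $\pi_l$ | $l=1,\ldots,m$ |
| $(0,-\eta_l)$ | $(1-\Pi)q_l$ | $l=1,\ldots,m$ |
| $(0,\eta_{m+1})$ | $(1-\Pi)q_{m+1}$ | |

Both coordinates are nondecreasing along this list, and the distribution of $J_1$ does not depend on $i$. Applying the quantile functions of all designs to one uniform variable therefore realizes all these pairs at once. We have $\mu_1=-\Pi$ and $\mu_i\sim-q_1N^{-2}$, so Lemma 2(a) applies for large $N$.

For $x,v\ge0$ write $M_x(v)=Ee^{v(J_i-xJ_1)}$, that is,

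$$M_x(v)=\sum_{l\le m}e^{v(x-s_l)-N^{3l-2}}+(1-\Pi)\Big[\sum_{l\le m}q_le^{-v\eta_l}+q_{m+1}e^{v\eta_{m+1}}\Big].\tag{4}$$

Substituting $\lambda=xv$ in (1) gives, for $x\ge1$,

$$\frac{R_i(x)}{x}=\sup_{v\ge0}\Big\{-\frac1x\log M_x(v)-\Big(1-\frac1x\Big)\log M_0(v)\Big\}.\tag{5}$$

*Lower bound.* Take $v=N^{3j}$ and $x\in\{0,s_j\}$. In the first sum of (4), the terms with $l\le j$ are at most $e^{-N}$, and the others are at most $\exp(s_1N^{3j}-N^{3j+1})$. Moreover, $v\eta_l\to\infty$ for $l\le j$ and $v\eta_l\to0$ for $l>j$. Thus $M_x(v)\to e^{-\alpha_j}$, and (5) gives $\liminf R_i(s_j)/s_j\ge\alpha_j$.

*Upper bound.* For all $x\ge0$ and $0\le j\le m$, (4) implies

$$M_x(v)\ge(1-\Pi)e^{-\alpha_m}\quad\text{for all }v\ge0,\tag{6}$$

$$M_x(v)\ge(1-\Pi)e^{-\alpha_j-N^{-1/2}}\quad\text{for }0\le v\le N^{3j+3/2}.\tag{7}$$

Inequality (6) settles the case $j=m$. Let $1\le j<m$ and $x=s_j$. For $v\le N^{3j+3/2}$, the expression in braces in (5) is at most $\alpha_j+o(1)$ by (7). For larger $v$, the term $l=j+1$ of the first sum in (4) gives

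$$\log M_{s_j}(v)\ge(s_j-s_{j+1})N^{3j+3/2}-N^{3j+1}\to\infty.$$

Together with (6) for $M_0$, this sends the expression to $-\infty$ uniformly in such $v$. Hence $\limsup R_i(s_j)/s_j\le\alpha_j$.

*The remaining limits.* Since $J_1\le0$ and $P(J_1=-1)\ge e^{-N}$, we have $\Lambda_i(-\lambda,0)\ge(\lambda-N)^+$. Therefore $R_i(\infty)\le N|\mu_i|\to0$. For $x<1$,

$$K_i(\lambda;1,x)\ge x\log M_x(\lambda/x)+(1-x)(\lambda-N)^+.$$

For $\lambda\le xN^{3/2}$ this is at least $-o(1)$, by (7) with $j=0$. For larger $\lambda$ it tends to infinity uniformly, by (6). Thus $R_i(x)\to0$. □

**Proof of Theorem 1:** By (2), (ii) implies (i). Conversely, for each integer $\nu\ge2$ let $s_1>\cdots>s_m$ list the grid $\{1,1+1/\nu,\ldots,\nu\}$. Apply Lemma 3 with $\alpha_{ij}=h_i(s_j)/s_j+j/(m\nu)$. Choose $N$ so large that, for all $i$ and $j$,

$$|R_i(s_j)-h_i(s_j)|/s_j\le2/\nu,\qquad R_i(1-1/\nu)\le1/\nu,\qquad R_i(\infty)\le1/\nu.$$

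As $\nu\to\infty$, the continuity of $h_i$ and the monotonicity in (2) give all the assertions. □

For example, $h(x)=2+\sin(\log x)$ satisfies (i). The rate can therefore rise and fall any number of times as one design receives more replications.

Atoms are not essential to this behavior.

**Proposition 1.** *Let $k=2$, and let $h$ satisfy the hypotheses and condition (i) of Theorem 1. There are models with log-concave joint densities whose rate functions, multiplied by suitable positive constants, converge to $h$ uniformly on compact subsets of $[1,\infty)$.*

The restriction to one side of equal allocation, however, is essential.

**Proposition 2.** *Let $k=2$, and suppose that a sequence of rate functions converges pointwise on $(0,\infty)$ to a finite function $h$. If $h$ is discontinuous at some $x_0>1$, then*

$$\min\{h(1-),h(1+)\}\le h(x_0-).$$

Both propositions are proved in the Appendix. To apply the second, consider the function equal to $10$ on $(0,1]$, $10x$ on $(1,2]$, $x$ on $(2,3]$, and $x/2$ on $(3,\infty)$. It satisfies (2) but violates Proposition 2 at $x_0=3$. It is also a pointwise limit of continuous functions satisfying (2). By a diagonal argument, some of those continuous functions are not locally uniform limits of rate functions on $(0,\infty)$.

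### 3.2 Consequences for the Asymptotic Optimization Problem

Let $\rho^*$ be the supremum of $\min_iR_i(p_1,p_i)$ over positive probability vectors $p$. XJF reduce this problem to one variable by setting

$$F(z)=\frac{1+\sum_{i\in\Omega}R_i^{-1}(z)}{z},\qquad R_i^{-1}(z)=\inf\{x>0:R_i(x)\ge z\},$$

where $\inf\emptyset=\infty$. The allocation with $p_i/p_1=R_i^{-1}(z)$ has rate $1/F(z)$. Conversely, any allocation has rate at most $1/F(z)$ for $z=\min_iR_i(p_i/p_1)$. Define

$$\rho(Z)=\sup_{0<z\le Z}1/F(z),\qquad R_i^b=\sup_xR_i(x),\qquad \tilde R_i^b=\max\{R_i(1),R_i(\infty)\}.$$

Let $R^b$, $\tilde R^b$, and $z_0$ be the minima over $i$ of $R_i^b$, $\tilde R_i^b$, and $R_i(1)$, respectively. Then $\rho^*=\rho(R^b)$. The suggestion of XJF is that typically $R_i^b=\tilde R_i^b$, and their program (19) has value corresponding to the rate $\rho(\tilde R^b)$.

**Theorem 2.** *(a) Every model satisfies $\rho^*\le k\rho(\tilde R^b)$. Even among monotone models, the factor $k$ cannot be reduced and $R^b/\tilde R^b$ is unbounded.*

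*(b) In a model where $J_i-\mu_i$ is symmetric, $R_i^b\le2\tilde R_i^b$, and this constant is best possible. If the symmetry holds for all $i\in\Omega$, then $\rho^*\le2\rho(\tilde R^b)$.*

*(c) Every model satisfies $\rho^*\le(1+\epsilon)\rho(kz_0/\epsilon)$ for $0<\epsilon\le1$.*

**Proof:** (a) By (3), $\rho^*\le z_0$. Also $z_0\le\tilde R^b$ and $R_i^{-1}(z_0)\le1$, so $\rho(\tilde R^b)\ge z_0/k$.

For sharpness, fix $B\ge1$ and use the models of Theorem 1 with $h_2(x)=x$ and $h_i(x)=Bx$ for $i\ge3$. Then $\tilde R^b\to1$ and $R^b\to\infty$. The allocation proportional to $(1,B,1,\ldots,1)$ shows that

$$\liminf\rho^*\ge B/(B+k-1).$$

Now fix $\epsilon\in(0,1)$ and put $\omega=\max_iR_i(1-\epsilon)$, which tends to zero. If $z\le\omega$, then $1/F(z)\le\omega$. If $\omega<z\le\tilde R^b$, then every $R_i^{-1}(z)\ge1-\epsilon$, so $1/F(z)\le\tilde R^b/(k(1-\epsilon))$. Hence $\limsup\rho(\tilde R^b)\le1/k$. Let $B\to\infty$.

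(b) For $x\le2$, (3) gives $R_i(x)\le2R_i(1)$. For $x\ge2$, subtract $\mu_i$ from both outputs, which leaves $R_i$ unchanged. Then $\Lambda_i(0,-v)=\Lambda_i(0,v)\ge0$, and convexity gives

$$2\Lambda_i(-\lambda/2,0)\le\Lambda_i(-\lambda,\lambda/x)+\Lambda_i(0,-\lambda/x)\le K_i(\lambda;1,x).$$

Thus $R_i(x)\le2R_i(\infty)$. Example 2 below shows sharpness. Since $zF(z)$ is nondecreasing, $F(z/2)\le2F(z)$, and the last assertion follows.

(c) Given a probability vector $p$, set $p_i'=\max(p_i,\epsilon/k)$. By Lemma 1 and (3), $R_i(p_1',p_i')\ge R_i(p_1,p_i)$ for every $i$. Let $z=\min_iR_i(p_i'/p_1')$. Since all $p_i'\le1$, (3) gives $z\le z_0/p_1'\le kz_0/\epsilon$. Finally,

$$\frac1{F(z)}\ge\frac{\min_iR_i(p_1',p_i')}{\sum_{i=1}^k p_i'}\ge\frac{\min_iR_i(p_1,p_i)}{1+\epsilon}.\qquad\square$$

The proof of (a) shows that equal allocation also loses at most a factor of $k$. The restricted search therefore has the same worst-case guarantee as equal allocation.

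### 3.3 Examples

Let $J_1=Z$ and $J_2=Z+\sigma Z'-\delta$, where $Z$ and $Z'$ are independent and symmetric, with common log-moment generating function $L$. For $0<t\le1$,

$$K(\lambda;1,1/t)=L((1-t)\lambda)+\frac{1-t}{t}L(t\lambda)+\frac1tL(\sigma t\lambda)-\delta\lambda.\tag{8}$$

**Example 1.** Let $Z$ be uniform on $(-1,1)$ and $0<\delta<\min(1,\sigma)$. This is Example 3 of XJF, which they examine numerically. Here $L(\lambda)=\sum_{j\ge1}\log(1+\lambda^2/(\pi j)^2)$, so $L(t\lambda)\ge t^2L(\lambda)$. Consequently, (8) is at least

$$(1-t)[L(\lambda)-\delta\lambda]+t[L(\sigma\lambda)-\delta\lambda].$$

Hence $R(1/t)\le(1-t)R(\infty)+tR(1)$. This proves that $R^b=\tilde R^b$ throughout their example.

**Example 2.** Let $Z$ be Laplace, so that $L(\lambda)=-\log(1-\lambda^2)$ for $|\lambda|<1$, and let $\sigma=1$. With $L^*$ the Legendre transform of $L$, we obtain

$$R(1)=R(\infty)=L^*(\delta),\qquad R(2)=\sup_\lambda\{\delta\lambda-4L(\lambda/2)\}=4L^*(\delta/2).$$

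Since $4L(\lambda/2)<L(\lambda)$ for $0<\lambda<1$, we have $R(2)>\tilde R^b$ for every $\delta>0$. Since $L^*(\delta)\sim\delta$ as $\delta\to\infty$, the ratio $R(2)/\tilde R^b$ tends to 2.

## 4. Finite-Budget Analysis

In this section $k=2$, and sample sizes are positive integers.

### 4.1 Attainable Error Probabilities

Fix the larger sample size $n\ge2$. By reflection, we may suppose that it belongs to design 2. Call the vector $(P(1,n),\ldots,P(n,n))$ the *profile* of a distribution. For $\xi\in\mathbb R^n$ and $1\le a\le n$, define

$$\phi_\xi(a)=\binom na^{-1}\#\Big\{S\subseteq\{1,\ldots,n\}:\ |S|=a,\ \sum_{l\in S}\xi_l\ge0\Big\}.$$

There are only finitely many vectors $\phi_\xi$. They generate a closed polyhedral cone $\mathcal C_n$.

**Theorem 3.** *The profile of every joint distribution lies in $\mathcal C_n$. Conversely, every vector in $\mathcal C_n$ is a limit of positive multiples of profiles of finitely supported monotone models.*

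Thus a homogeneous linear inequality among $P(1,n),\ldots,P(n,n)$ holds for all monotone models if and only if every $\phi_\xi$ satisfies it.

**Proof:** The variables $\xi_l=\bar J_2(n)-J_{1l}$, $l\le n$, are exchangeable. Therefore $P(a,n)=E\phi_\xi(a)$, which proves the first assertion.

For the converse, let $\phi=\sum_{r=1}^s\omega_r\phi_{\xi^r}$ with all $\omega_r>0$. We construct a distribution for which nearly every false selection arises from a random ordering of one of the vectors $\xi^r$.

Let $t_r$ be the average of the entries of $\xi^r$, and put $u_{rl}=t_r-\xi_l^r$. The array $u$ belongs to the space $V$ of $s\times n$ arrays with zero row sums. A *count* is an $s\times n$ array of nonnegative integers with total $n$. For a count $c$, the functional $\langle c,\cdot\rangle$ vanishes on $V$ exactly when $c$ is constant along each row. This means that $c$ is the indicator of a single row, and we call such a count *special*.

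There are finitely many counts. We can therefore choose $y\in V$ such that $\langle c,y\rangle\ne0$ for every nonspecial $c$, and so close to $u$ that $u_{rl}<u_{r'l'}$ implies $y_{rl}<y_{r'l'}$. Draw a label $(r,l)$ with probability

$$\omega_r^{1/n}e^{-Ny_{rl}}/Z_N,$$

where $Z_N$ normalizes, and set

$$(J_1,J_2)=(u_{rl},\ t_r+My_{rl}).$$

Fix $M$ so large that this distribution is monotone and

$$M|\langle c,y\rangle|/n>\max|u_{rl}|+\max|t_r|\quad\text{for every nonspecial }c.\tag{9}$$

Applying (9) to counts concentrated on one label shows that all $y_{rl}\ne0$, and that $J_2<J_1$ at every label with $y_{rl}<0$. As $N\to\infty$, the distribution concentrates on labels with the smallest $y_{rl}$, which is negative. Hence $\mu_1>\mu_2$ for large $N$.

Let $c$ count the labels of the first $n$ replications. There are three cases.

1. If $\langle c,y\rangle<0$, then (9) gives $\bar J_2(n)<\bar J_1(a)$ for every $a\le n$.

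2. The counts with $\langle c,y\rangle>0$ have total probability $o(Z_N^{-n})$.

3. The indicator of row $r$ has probability $n!\,\omega_rZ_N^{-n}$. Given this count, $\bar J_2(n)=t_r$, and the differences $\bar J_2(n)-J_{1l}$ form a uniformly random ordering of $\xi^r$.

It follows that $Z_N^nP(a,n)/n!\to\phi(a)$ for every $a$. For each $N$, Lemma 2(b) supplies a monotone model whose profile is arbitrarily close to this one. □

Let $A(b,a)$ be the least number of $a$-element subsets with nonnegative sum, over all lists of $b$ real numbers with nonnegative total. Finding $A(b,a)$ is the Manickam–Miklós–Singhi problem. Set

$$C(a,b)=\binom ba\Big/A(b,a).$$

**Corollary 1.** *For $1\le a<b\le n$, every joint distribution satisfies*

$$P(b,n)\le C(a,b)\,P(a,n).\tag{10}$$

*The constant is best possible among monotone models whenever $b=n$, or $a=b-1$, or $C(a,b)=b/a$.*

**Proof:** Choosing a random $a$-subset inside a random $b$-subset shows that $\phi_\xi(b)\le C(a,b)\phi_\xi(a)$. By Theorem 3, it remains to exhibit a vector $\xi$ giving equality with $\phi_\xi(a)>0$.

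If $b=n$, take a list attaining $A(n,a)$. If $C(a,b)=b/a$, take $\xi=(n,-1,\ldots,-1)$, for which $\phi_\xi(j)=j/n$.

If $a=b-1$, then $A(b,a)=1$ and $C(a,b)=b$. Take $b-1$ entries equal to $1$ and the others equal to $-(b-1)$. Then $\phi_\xi(b-1)=1/\binom n{b-1}$ and $\phi_\xi(b)=(n-b+1)/\binom nb=b\,\phi_\xi(b-1)$. □

We can now import the known values of $A$. The identity $A(b,a)=\binom{b-1}{a-1}$ holds when $a$ divides $b$ (Manickam and Singhi 1988) and when $b\ge10^{46}a$ (Pokrovskiy 2015). Recent preprints prove it in the conjectured range $b\ge4a$ (Fan and Chen 2026; see also arXiv:2612.08455 and arXiv:2612.12625), and for $3b>10a$ (Liu 2027). Subtracting the mean and taking complements shows that $A(b,a)=A(b,b-a)$. With $m=\min(a,b-a)$, these results give

$$\sup\frac{P(n,n)}{P(a,n)}=\frac nm\qquad\text{if }b=n\text{ and either }m\text{ divides }n\text{ or }m<0.3n,$$

where the supremum is over all models or over monotone models.

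In particular, doubling the smaller sample, without exceeding the larger one, at most doubles the error probability. A single extra replication, from $b-1$ to $b$, can multiply it by nearly $b$. Conversely, Corollary 1 shows that the Manickam–Miklós–Singhi conjecture is equivalent to the statement that $P(n,n)\le(n/a)P(a,n)$ for all monotone models and all $n\ge4a$.

**Example 3.** Dependence changes the constant. We have $C(2,5)=10/3$, whereas independent designs always satisfy $P(5,5)\le\frac{13}{4}P(2,5)$. The details are in the Appendix.

### 4.2 Safe Changes of the Sample Sizes

We now allow both sample sizes to change, from $(a,b)$ to $(a',b')$. Call the change *safe* if it satisfies the equivalent conditions below.

**Theorem 4.** *For positive integers $a,b,a',b'$, the following are equivalent:*

*(i) $\max(a',b')\ge\max(a,b)$, and $b'/a'$ lies in the closed interval with endpoints $1$ and $b/a$.*

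*(ii) $P(a',b')\le(a'+b'-1)P(a,b)$ for every joint distribution.*

*(iii) $P(a',b')/P(a,b)$ is bounded over monotone models.*

*(iv) $R(a',b')\ge R(a,b)$ for every model.*

*(v) $R(a',b')\ge R(a,b)$ for every monotone model.*

**Proof:** By reflection, assume $a\le b$. Put $x=b/a$ and $x'=b'/a'$. Condition (i) then reads $1\le x'\le x$ and $b'\ge b$. Clearly (ii) implies (iii), and (iv) implies (v).

*(i) implies (ii).* The number $\bar\ell=ba'/b'$ satisfies

$$\max(a,\ b-b'+a')\le\bar\ell\le\min(a',b).$$

Round it randomly to an adjacent integer $\ell$ with mean $\bar\ell$. Then $\ell$ obeys the same bounds. Let $T$ be the union of a uniform $\ell$-subset of $\{1,\ldots,a'\}$ and a uniform $(b-\ell)$-subset of $\{a'+1,\ldots,b'\}$. Let $S$ be a uniform $a$-subset of the first of these two sets.

Each $j\le a'$ belongs to $S$ with probability $a/a'$, and each $j\le b'$ belongs to $T$ with probability $b/b'$. Thus the random vector $(\mathbf 1_S/a,\mathbf 1_T/b)\in\mathbb R^{a'}\times\mathbb R^{b'}$ has mean $(\mathbf 1/a',\mathbf 1/b')$. Its values lie in an affine space of dimension $a'+b'-2$. By Carathéodory's theorem, $\bar J_2(b')-\bar J_1(a')$ is a fixed convex combination of at most $a'+b'-1$ variables

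$$\frac1b\sum_{j\in T}J_{2j}-\frac1a\sum_{j\in S}J_{1j},\qquad S\subseteq T,\quad|S|=a,\quad|T|=b.$$

Each has the distribution of $\bar J_2(b)-\bar J_1(a)$. If the combination is nonnegative, so is one of these variables, and the union bound gives (ii).

*(iii) implies (i).* By Lemma 2(b), a bound in (iii) extends, as an inequality between the two probabilities, to all finitely supported monotone distributions with $\mu_1>\mu_2$.

Suppose $x'>x$ or $x'<1$. Choose $c>x$, with $c<x'$ in the first case, and a small $\eta>0$. Give probability $1/2$ to each of $(0,-\eta)$ and $(-1,-c)$, and call the latter outcome a failure. If $f$ of the first $a$ replications fail, then $\bar J_2(b)<-f/a=\bar J_1(a)$. So $P(a,b)=0$.

However, $P(a',b')>0$. If $x'>c$, a false selection occurs when exactly the first $a'$ replications fail. If $x'<1$, it occurs when only replication $a'$ fails. This contradiction shows that $1\le x'\le x$.

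Next give probability $\epsilon$ to $(0,0)$ and $1-\epsilon$ to $(0,-1)$. Then $P(a',b')/P(a,b)=\epsilon^{b'-b}$, which forces $b'\ge b$.

*(i) implies (iv).* By Lemma 1, $R(a',b')=b'R(1/x',1)\ge bR(1/x,1)=R(a,b)$.

*(v) implies (i).* Use the models of Theorem 1 with $h(y)=y$. Then $R(a,b)\to b$, while $R(a',b')$ tends to $b'$ if $x'\ge1$ and to $0$ otherwise. Hence $x'\ge1$ and $b'\ge b$. If $x'>x$, use $h(y)=(x'-y)^+$ instead. Then $R(a',b')\to0$ while $R(a,b)$ has a positive limit, a contradiction. □

Gaussian calculations give a different answer. For $a\le b$,

$$\operatorname{Var}\big(\bar J_1(a)-\bar J_2(b)\big)=\Big(\frac1a-\frac1b\Big)\operatorname{Var}J_1+\frac1b\operatorname{Var}(J_1-J_2).$$

Passing from $(10,20)$ to $(100,1000)$ therefore lowers the error probability in every Gaussian model. Yet this change is unsafe. Over monotone models, it can raise the error probability by an arbitrary factor, and it can lower the rate by an arbitrary factor.

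For $k$ designs, suppose $n_i'=\psi(n_i)$, where $\psi(n)\ge n$, $\psi$ is nondecreasing, and $\psi(n)/n$ is nonincreasing. Every pair then satisfies (i), whichever design is best. Such a change never lowers the rate, and it multiplies $P(FS)$ by at most $\sum_{i\in\Omega}(n_1'+n_i'-1)$.

## 5. Conclusions

Under dependent sampling, monotonicity in the smaller sample size completely describes the continuous limits of rate functions on either side of equal allocation, taken separately. This determines the worst-case cost of the search range of XJF. For two designs and a fixed larger sample, the finite-budget description is a cone of subset-sum counts. At both levels, a change of sample sizes is safe exactly when the larger size does not decrease and their ratio stays fixed or moves toward one without crossing it.

We have not characterized which shapes can occur on both sides of equal allocation together; Proposition 2 gives one obstruction. Nor have we found the best constant in Theorem 4(ii) for every safe change.

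## Appendix

In the two proofs below, $I$ denotes the Legendre transform of $\Lambda$.

**Proof of Proposition 1:** Fix a model from Lemma 3. The convex hull $D$ of its support has nonempty interior, and $I$ is bounded on $D$ and infinite outside it. The density proportional to $e^{-NI}$ on $D$ is log-concave. By Laplace's principle, its log-moment generating function $\Lambda_N$ satisfies

$$\frac1N\Lambda_N(N\theta)\to\sup_{w\in D}\{\theta\cdot w-I(w)\}=\Lambda(\theta).$$

Convexity gives convergence of the gradients at zero, hence of the means. Lemma 2(a) therefore applies for large $N$.

For each $x$, the convex functions $K_N(N\lambda;1,x)/N$ converge pointwise to $K(\lambda;1,x)$, which tends to infinity as $\lambda\to\infty$. Their minima over $\lambda\ge0$ converge, so $R_N(x)/N\to R(x)$. By (2), the convergence is locally uniform on $[1,\infty)$. Theorem 1 and a diagonal argument finish the proof. □

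**Proof of Proposition 2:** For the $\nu$th model and $0<t\le1$, put $f_\nu(t)=R(t,1)$ and $g_\nu(t)=R(1,t)$. Their limits $f(t)=th(1/t)$ and $g(t)=h(t)$ are nondecreasing. For points $w=(u,v)$ and $w'=(u',v')$, inserting $\Lambda(\theta)\ge\theta\cdot w-I(w)$ into (1) gives

$$f_\nu(t)\le tI(w)+(1-t)I(w')\quad\text{if }u-v\le(1-t)(v'-v),\tag{11}$$

$$g_\nu(t)\le tI(w)+(1-t)I(w')\quad\text{if }u-v\le(1-t)(u-u').\tag{12}$$

For $t<1$, let $\lambda$ solve $K'(\lambda;t,1)=0$. Both inequalities in (11) are equalities at $w=\nabla\Lambda(-\lambda/t,\lambda)$ and $w'=\nabla\Lambda(0,\lambda)$. Call this the optimal pair at $t$.

Let $t_0=1/x_0$ and $\kappa=f(t_0+)-f(t_0-)>0$. Suppose the proposition fails, so that

$$m:=\min\{f(1-),g(1-)\}>f(t_0+)/t_0.$$

We make the following choices in order.

1. Choose $t_2\in(t_0,1)$ with $f(t_2)/t_2<m$. Set $B=(f(t_2)+1)/\min(t_0/2,1-t_2)$ and $\theta=\kappa/(3B)<1$.

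2. Choose $\eta\in(0,t_0/4)$ so small that $\tau=1-4\eta/t_0$ satisfies
$$\min\{f(\tau),g(\tau)\}>f(t_2)/t_2+(1-\tau)B.\tag{13}$$

3. Choose $t_1\in(t_0/2,t_0)$ so close to $t_0$ that $f(t_1)/t_1<m$ and that $t=2t_0-t_1$ satisfies $t-t_1\le\theta\eta(t_2-t)$.

For $j=1,2$, let $(w_j,w_j')$ be the optimal pair at $t_j$ in model $\nu$, and put $d_j=v_j'-v_j$. Then $u_j-v_j=(1-t_j)d_j$ and $I(w_j)\le f_\nu(t_j)/t_j$. For large $\nu$, the values of $I$ at all four points are at most $B$.

Also $d_j>0$ for large $\nu$. Otherwise (11) at $1$ would give $f_\nu(1)\le f_\nu(t_j)/t_j$ infinitely often, although $f(1)\ge m$.

Suppose $d_2\ge\eta d_1$. Then $(1-\theta)(t-t_1)d_1\le\theta(t_2-t)d_2$. This says that the mixture of the two optimal pairs, with weights $1-\theta$ and $\theta$, satisfies the condition in (11) at $t$. By convexity of $I$,

$$f_\nu(t)\le f_\nu(t_1)+(t-t_1+\theta)B\le f_\nu(t_1)+2\kappa/3.$$

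This is impossible for large $\nu$, because $f(t)-f(t_1)\ge\kappa$.

Thus $d_2<\eta d_1$ for large $\nu$, and so $0<u_2-v_2<\eta d_1$. Now

$$(v_1'-v_2)+(u_2-u_1)=t_1d_1+(u_2-v_2)\ge t_0d_1/2.$$

One of the two terms on the left is therefore at least $t_0d_1/4=\eta d_1/(1-\tau)$. Hence either (11) applies at $\tau$ to $(w_2,w_1')$, or (12) applies at $\tau$ to $(w_2,w_1)$. In both cases,

$$\min\{f_\nu(\tau),g_\nu(\tau)\}\le f_\nu(t_2)/t_2+(1-\tau)B.$$

Letting $\nu\to\infty$ contradicts (13). □

**Details of Example 3 in Section 4.1.** Let $\xi_1\ge\cdots\ge\xi_5$ have nonnegative total. If $\xi_3\ge0$, at least three pairs have nonnegative sum. The list $(2,2,2,-3,-3)$ has exactly three.

If $\xi_3<0$, there are at least four such pairs. Indeed, $2\xi_1\ge\xi_1+\xi_2\ge-(\xi_4+\xi_5)\ge-2\xi_4$, so $\xi_1+\xi_j\ge0$ for $j=2,3,4$. Also $(\xi_1+\xi_5)+(\xi_2+\xi_3)\ge-\xi_4>0$, which gives a fourth pair. Hence $A(5,2)=3$ and $C(2,5)=10/3$.

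For independent designs, condition on $\bar J_2(5)$. The differences $\bar J_2(5)-J_{1l}$ are then i.i.d. Let $Q_a$ be the conditional probability that the first $a$ of them have nonnegative sum, and put $q=Q_1$. Then $q^2\le Q_2$. The probability that at least three differences are nonnegative is

$$q^2(10q-15q^2+6q^3)\le3q^2\le3Q_2.$$

Counting nonnegative pairs gives $10Q_2\ge4Q_5-3Q_2$. Taking expectations yields $P(5,5)\le\frac{13}{4}P(2,5)$. □

## References

Alon, N., H. Huang, B. Sudakov. 2012. Nonnegative $k$-sums, fractional covers, and probability of small deviations. *Journal of Combinatorial Theory, Series B* **102** 784-796.

Chen, C.H., J. Lin, E. Yücesan, S.E. Chick. 2000. Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dynamic Systems* **10** 251-270.

Chen, L., Y. Min, M. Belkin, A. Karbasi. 2021. Multiple descent: Design your own generalization curve. *Advances in Neural Information Processing Systems* **34**.

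Fan, L., Y. Chen. 2026. A proof of the Manickam–Miklós–Singhi conjecture. arXiv:2611.41040.

Fishman, G.S. 1968. The allocation of computer time in comparing simulation experiments. *Operations Research* **16** 280-295.

Fu, M.C., J.Q. Hu, C.H. Chen, X. Xiong. 2007. Simulation allocation for determining the best design in the presence of correlated sampling. *INFORMS Journal on Computing* **19** 101-111.

Glasserman, P., D.D. Yao. 1992. Some guidelines and guarantees for common random numbers. *Management Science* **38** 884-908.

Glynn, P., S. Juneja. 2004. A large deviations perspective on ordinal optimization. *Proceedings of the Winter Simulation Conference*. 577-585.

Liu, S. 2027. The sharp uniform constant in the Manickam–Miklós–Singhi problem. arXiv:2612.40513.

Manickam, N., D. Miklós. 1988. On the number of non-negative partial sums of a non-negative sum. *Colloquia Mathematica Societatis János Bolyai* **52** 385-392.

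Manickam, N., N.M. Singhi. 1988. First distribution invariants and EKR theorems. *Journal of Combinatorial Theory, Series A* **48** 91-103.

Peng, Y., C.H. Chen, M.C. Fu, J.Q. Hu. 2015. Non-monotonicity of probability of correct selection. *Proceedings of the Winter Simulation Conference*.

Pokrovskiy, A. 2015. A linear bound on the Manickam–Miklós–Singhi conjecture. *Journal of Combinatorial Theory, Series A* **133** 280-306.

Shi, X., Y. Peng, B. Tuffin. 2024. Series expansion of probability of correct selection for improved finite budget allocation in ranking and selection. arXiv:2411.10695.

Xiong, X., S. Juneja, M.C. Fu. Asymptotically optimal simulation allocation under dependent sampling. Manuscript.
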